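\documentclass[11pt,letterpaper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bX}{\mathbf{X}}
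\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\bGam}{\boldsymbol{\Gamma}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\PL}{\mathrm{PL}}
\newcommand{\av}[1]{\lVert #1\rVert_{\mathrm{av}}}
\newcommand{\toP}{\xrightarrow{\ \PP\ }}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\diag}{diag}

\title{State evolution under limited independence:\\ the threshold is $\log n/\log\log n$}
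\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much independence among the matrix entries is needed for state evolution of approximate message passing (AMP). The matrix is $n\times N$, and $n/N$ has a positive finite limit. Its rescaled entries have mean zero, variance one, and uniformly bounded fourth moments, and any $k_n$ of them are independent. The nonlinearities are Lipschitz and $C^1$. The side data are i.i.d., have all moments finite, and are independent of the matrix. We prove that Gaussian state evolution holds in probability for all such matrices and recursions, at every fixed number of iterations, if and only if $k_n\log\log n/\log n\to\infty$. For each fixed number of iterations, the required order of independence is $\log n/\log\log n$ up to constant factors. The lower bound holds for every fixed standardized entry law with a finite fourth moment, including the Gaussian and Rademacher laws. It uses one explicit recursion with a constant initial vector, for which all but a vanishing fraction of the coordinates of an iterate diverge. The counterexample matrix contains a diverging rank-one spike, whose effect on small sets of entries is cancelled by a correction built from short cycles. Above the threshold, state evolution holds even when the operator norm diverges.
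\end{abstract}

\section{Introduction}\label{sec:intro}

Approximate message passing (AMP) estimates a signal $\bx_0$ from linear measurements $\bA\bx_0+\bw$ by repeated multiplication with $\bA$ and $\bA^*$. For i.i.d.\ Gaussian matrices, the empirical law of the iterates converges to a Gaussian law, which is computed by a covariance recursion called state evolution \cite{BM11,Bolthausen14}.

Dwivedi and Kim \cite{DK26} extend this limit to matrices with independent standardized entries whose fourth powers are uniformly integrable. They show that equal variances cannot be replaced by an average normalization, and they leave dependent entries open. We ask how far their independence hypothesis can be relaxed. A standard scale for this question is $k$-wise independence, which requires only that every set of $k$ entries be independent.

This paper proves that the threshold is
\[
\cL_n:=\frac{\log n}{\log\log n}.
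\]
We keep the recursion, the $C^1$ Lipschitz nonlinearities, and the i.i.d.\ side data of \cite{DK26}, and we assume bounded fourth moments. State evolution then holds in probability for all $k_n$-wise independent ensembles, all such recursions, and all fixed horizons exactly when $k_n/\cL_n\to\infty$ (Theorem~\ref{thm:main}). Light tails do not lower the threshold. For every constant $C$, there are matrices in which any $C\cL_n$ entries are exactly i.i.d.\ Gaussian and for which one fixed AMP recursion, started from the all-ones vector, diverges after a number of steps depending only on $C$.

Most AMP universality theorems assume mutually independent entries \cite{BLM15,CL21,Hachem,Han25,DK26}. Results for dependent entries use other structure. Dudeja, Lu, and Sen \cite{DLS23} use conjugation by random signs. Wang, Zhong, and Fan \cite{WZF} treat sign- and permutation-invariant matrices, as well as independent entries. They reduce Lipschitz iterations to polynomials indexed by trees, under a bound on the operator norm. Gorini, Jones, Kunisky, and Pesenti \cite{GJKP26} treat polynomial iterations on random and deterministic matrices. We know of no earlier study of AMP under $k$-wise independence. The closest work on the matrix side is that of Alon and Nussboim \cite{AN08}, who use the trace method to show that independence of order $\log n$ preserves the eigenvalue bounds of random graphs.

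These works suggest two candidate thresholds. Tree polynomials of fixed degree have their Gaussian limits as soon as $k_n\to\infty$. The operator norm is controlled when $k_n$ has order $\log n$. The answer lies strictly between the two. The norm of a $k$-wise independent matrix can be as large as $n^{c/k}$. The part of a Lipschitz nonlinearity that is orthogonal to polynomials of degree $k$ can be as large as a negative power of $k$. Finitely many multiplications can amplify this part to order one when $n^{1/k}$ exceeds a fixed power of $k$, that is, when $k=O(\cL_n)$.

The lower bound realizes this amplification. We add a rank-one spike to an i.i.d.\ matrix and cancel its contribution to every short signed cycle. We then align the spike with the high-degree part of the first nonlinearity. Several ingredients come from earlier work. Signed cycles are the basic statistics for detecting a spike \cite{BaMa22}, and our count of cycles uses an encoding of walks in the style of F\"uredi and Koml\'os \cite{FK81}. A theorem of O'Donnell and Zhao \cite{OZ18} turns approximate independence into exact independence. The alignment uses the duality between $L^1$ polynomial approximation and bounded functions with vanishing low-degree moments, as in the learning lower bounds of \cite{DKPZ21}. The upper bound combines tree expansions \cite{BLM15,WZF} with polynomial majorants, a standard tool for limited independence \cite{DGJSV10}. Here the degrees must grow with $n$, and the estimates must be uniform in the Onsager coefficients.

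Section~\ref{sec:setting} states the assumptions and results. Section~\ref{sec:spike} constructs the spiked ensemble, and Section~\ref{sec:lower} proves that state evolution fails on it. Section~\ref{sec:upper} compares trajectories above the threshold. Section~\ref{sec:assembly} completes the proof of Theorem~\ref{thm:main}. Section~\ref{sec:scope} discusses the hypotheses.

\section{Setup and Main Results}\label{sec:setting}

\subsection{Notation}

Matrices are $n\times N$ unless stated otherwise, and $\rho_n=n/N\to\rho\in(0,\infty)$. For $\bv\in\R^d$, write $\langle\bv\rangle=d^{-1}\sum_iv_i$ and $\av{\bv}=d^{-1/2}\|\bv\|_2$. Scalar functions act on vectors coordinatewise, $\odot$ is the entrywise product, and $\one$ is the all-ones vector. We write $\bA^*$, $\|\bA\|$, and $\|\bA\|_F$ for the transpose, operator norm, and Frobenius norm. The matrix $\bG$ has i.i.d.\ $\mathcal N(0,1/n)$ entries and is independent of all other variables. For a set $S$ of indices, $x^S=\prod_{e\in S}x_e$.

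A function $\phi$ belongs to $\PL(2)$ if $|\phi(x)-\phi(y)|\le C(1+\|x\|+\|y\|)\|x-y\|$ for some $C$. A law is \emph{standardized} if it has mean zero and variance one. Constants $C,c>0$ do not depend on $n$, and estimates are asserted for all sufficiently large $n$.

\subsection{The algorithm and the assumptions}

Starting from $\bh^0=\mathbf0$ and $\bmm^{-1}=\mathbf0$, the recursion of \cite{BM11,DK26} is
\begin{equation}\label{eq:amp}
\begin{aligned}
\bq^t&=f_t(\bh^t,\bx_0),& \bb^t&=\bA\bq^t-\lambda_t\bmm^{t-1},&\lambda_t&=\rho_n^{-1}\langle\partial_1f_t(\bh^t,\bx_0)\rangle,\\
\bmm^t&=g_t(\bb^t,\bw),&\bh^{t+1}&=\bA^*\bmm^t-\xi_t\bq^t,&\xi_t&=\langle\partial_1g_t(\bb^t,\bw)\rangle.
\end{aligned}
\end{equation}

\begin{assumption}[$k_n$-wise independent ensemble]\label{ass:matrix}
We have $A_{ij}=U_{ij}/\sqrt n$, where $\E U_{ij}=0$, $\E U_{ij}^2=1$, and $\nu:=\sup_{n,i,j}\E U_{ij}^4<\infty$. Every family of at most $k_n$ distinct entries is independent.
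\end{assumption}

The ensemble has \emph{entry law} $\mu$ if $U_{ij}\sim\mu$ for all $n,i,j$.

\begin{assumption}[Nonlinearities and side data]\label{ass:maps}
The maps $f_t,g_t:\R^2\to\R$ are $C^1$ and Lipschitz. The vectors $\bx_0\in\R^N$ and $\bw\in\R^n$ consist of i.i.d.\ copies of variables $X_0$ and $W$ with all moments finite. The three objects $\bx_0,\bw,\bA$ are independent.
\end{assumption}

It is convenient to count single multiplications. For a horizon $T\ge0$, put $\tau=2T+2$. Let $(\bz^s,\by^s,F_s,\bzeta^s,\beta_s)$ denote $(\bh^t,\bq^t,f_t,\bx_0,\lambda_t)$ if $s=2t$, and $(\bb^t,\bmm^t,g_t,\bw,\xi_t)$ if $s=2t+1$. For any matrix $\bC$, put $\bC_s=\bC$ for even $s$ and $\bC_s=\bC^*$ for odd $s$. Then \eqref{eq:amp} is the case $\bC=\bA$ of
\begin{equation}\label{eq:half}
\by^s=F_s(\bz^s,\bzeta^s),\qquad \bz^{s+1}=\bC_s\by^s-\beta_s\by^{s-1}\qquad(0\le s<\tau),
\end{equation}
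with $\bz^0=\mathbf0$ and $\by^{-1}=\mathbf0$. We write $\bz^s(\bC,\beta)$ for the iterates of \eqref{eq:half} with an arbitrary coefficient vector $\beta\in\R^\tau$.

\subsection{Preliminaries}

We use the following known results.

\begin{theorem}[Lata{\l}a {\cite[Theorem~2]{Latala05}}]\label{thm:latala}
If $\bD$ has independent centered entries, then, with an absolute constant $C$,
\[
\E\|\bD\|\le C\Bigl(\max_i\bigl(\textstyle\sum_j\E D_{ij}^2\bigr)^{1/2}+\displaystyle\max_j\bigl(\textstyle\sum_i\E D_{ij}^2\bigr)^{1/2}+\bigl(\sum_{i,j}\E D_{ij}^4\bigr)^{1/4}\Bigr).
\]
\end{theorem}

A law on $\{\pm1\}^d$ is \emph{$k$-wise uniform} if any $k$ coordinates are independent uniform signs.

\begin{theorem}[O'Donnell and Zhao {\cite[Theorem~1.1]{OZ18}}]\label{thm:OZ}
The law of a random $x\in\{\pm1\}^d$ is within total variation distance $e^k\bigl(\sum_{1\le|S|\le k}(\E x^S)^2\bigr)^{1/2}$ of a $k$-wise uniform law.
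\end{theorem}

\begin{lemma}[Classical estimates]\label{lem:classical}
\leavevmode
\begin{enumerate}
\item[\textup{(a)}] A real polynomial $p$ of degree at most $d$ in independent uniform signs satisfies $\|p\|_{L^2}\le e^d\|p\|_{L^1}$ \cite[Theorem~9.22]{OD14}.
\item[\textup{(b)}] If $\bD$ has independent entries bounded in absolute value by $b$, then $(\E\|\bD\|^q)^{1/q}\le\E\|\bD\|+Cb\sqrt q$ for $q\ge1$. Also, $(\E\|\bG\|^q)^{1/q}\le C$ for $1\le q\le n$. These follow from convex and Gaussian concentration \cite[Theorems~6.10 and~5.6]{BLM13}.
\item[\textup{(c)}] If $U_j$ are i.i.d.\ standardized variables, $Z\sim\mathcal N(0,1)$, and $\phi$ is $1$-Lipschitz, then $|\E\phi(N^{-1/2}\sum_{j\le N}U_j)-\E\phi(Z)|\le C\E|U_1|^3N^{-1/2}$ \cite[Chapters~3--4]{CGS11}.
\item[\textup{(d)}] For $d\ge1$, there is an even nonnegative trigonometric polynomial $J_d$ of degree at most $d$, the Jackson kernel, with $\int_{-\pi}^\pi J_d=1$ and $\int_{-\pi}^\pi|t|J_d(t)\,dt\le C/d$. A polynomial of degree at most $d$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2|x|)^d$ for real $|x|\ge1$, and its coefficients are bounded by $3^d$ \cite[Chapters~4 and~7]{DL93}.
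\end{enumerate}
\end{lemma}

\subsection{State evolution}

\begin{definition}[State evolution]\label{def:SE}
Put $H^0=0$. Let $(B^t)_{t\ge0}$ and $(H^t)_{t\ge1}$ be centered Gaussian sequences, independent of $(X_0,W)$, with
\[
\E B^rB^t=\rho^{-1}\E f_r(H^r,X_0)f_t(H^t,X_0),\qquad
\E H^{r+1}H^{t+1}=\E g_r(B^r,W)g_t(B^t,W).
\]
We say that \emph{state evolution holds at horizon $T$} if, for every $\phi\in\PL(2)$ on $\R^{T+2}$,
\begin{align}
\langle\phi(\bh^1,\dots,\bh^{T+1},\bx_0)\rangle&\toP\E\phi(H^1,\dots,H^{T+1},X_0),\label{eq:SEh}\\
\langle\phi(\bb^0,\dots,\bb^T,\bw)\rangle&\toP\E\phi(B^0,\dots,B^T,W).\label{eq:SEb}
\end{align}
The limiting coefficients are $\bar\beta_{2t}=\rho^{-1}\E\partial_1f_t(H^t,X_0)$ and $\bar\beta_{2t+1}=\E\partial_1g_t(B^t,W)$.
\end{definition}

The only AMP result that we use is the Gaussian theorem of Bayati and Montanari \cite{BM11}. The version below, with deterministic coefficients and possibly singular covariances, is recorded in \cite[Theorem~3.4]{DK26}.

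\begin{theorem}[Gaussian state evolution]\label{thm:BM}
Under Assumption~\ref{ass:maps}, the iterates $\bz^s(\bG,\bar\beta)$ satisfy \eqref{eq:SEh} and \eqref{eq:SEb} for every $T$ and every $\phi\in\PL(2)$.
\end{theorem}

\subsection{Main results}

The counterexamples use a recursion with only one nonlinear step.

\begin{definition}[Test recursion]\label{def:test}
For $g:\R\to\R$, the \emph{test recursion} is \eqref{eq:amp} with $f_0\equiv1$, $g_0(x,w)=g(x)$, and $f_t(x,\cdot)=g_t(x,\cdot)=x$ for $t\ge1$. It does not use the side data, which we set to zero. Put
\[
g_\star(x)=\max(x,0)^5e^{-x^2}.
\]
\end{definition}

The function $g_\star$ is $C^4$, and it is bounded together with its first four derivatives.

\begin{theorem}[The independence threshold]\label{thm:main}
Let $(k_n)$ be positive integers, and let $\mu$ be a standardized law with a finite fourth moment. The following are equivalent.
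\begin{enumerate}
\item[\textup{(a)}] $k_n/\cL_n\to\infty$.
\item[\textup{(b)}] State evolution holds at every horizon, for all ensembles, nonlinearities, and side data satisfying Assumptions~\ref{ass:matrix} and~\ref{ass:maps}.
\item[\textup{(c)}] For every $k_n$-wise independent ensemble with entry law $\mu$, the test recursion with $g=g_\star$ satisfies \eqref{eq:SEh} for every $T$ and every bounded Lipschitz $\phi$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main} follows from two statements at a fixed horizon.

\begin{theorem}[Divergence below the threshold]\label{thm:lower}
Fix $T\ge0$ and a standardized law $\mu$ with a finite fourth moment. Suppose that one of the following holds for all large $n$.
\begin{enumerate}
\item[\textup{(a)}] $g=g_\star$ and $k_n\le\frac{2T+1}{64}\,\cL_n$.
\item[\textup{(b)}] $g=\tanh$ and $k_n\le c_0\bigl((2T+1)\log n\bigr)^{2/3}$, where $c_0>0$ is a sufficiently small constant depending only on $\mu$ and $\rho$.
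\end{enumerate}
Then there is a $k_n$-wise independent ensemble with entry law $\mu$ on which the test recursion satisfies
\begin{equation}\label{eq:escape}
\frac1N\#\{j:|h_j^{T+1}|\le K\}\toP0\qquad\text{for every }K<\infty.
\end{equation}
\end{theorem}

\begin{theorem}[State evolution above the threshold]\label{thm:upper}
For every $T\ge0$, there is a constant $C_T$, depending only on $T$, with the following property. If Assumptions~\ref{ass:matrix} and~\ref{ass:maps} hold and $k_n\ge C_T\cL_n$ for all large $n$, then state evolution holds at horizon $T$.
\end{theorem}

For $T=0$, Theorem~\ref{thm:lower} concerns $\bh^1=\bA^*g(\bA\one)-\xi_0\one$, so the later maps play no role. The linear steps serve to make the constant in front of $\cL_n$ arbitrarily large.

\section{A Spike Compatible with Limited Independence}\label{sec:spike}

In this section and the next, $\mu$ is a standardized law with a finite fourth moment, $k=k_n\to\infty$, and $k=o(\log n)$. Put $\Theta=n^{1/(20k)}$. Then
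\begin{equation}\label{eq:Theta}
\Theta\to\infty,\qquad\Theta=n^{o(1)},\qquad(C\Theta)^k=n^{1/20+o(1)}\quad\text{for every fixed }C>0.
\end{equation}

We first extract a sign from $\mu$. Let $Q_\mu$ be its quantile function, and for $0<r<1/2$ put
\[
\alpha(r)=\tfrac12\{Q_\mu(1-r)+Q_\mu(r)\},\qquad\gamma(r)=\tfrac12\{Q_\mu(1-r)-Q_\mu(r)\}\ge0.
\]
If $R$ is uniform on $(0,1/2)$ and $Y$ is an independent uniform sign, then $\alpha(R)+Y\gamma(R)\sim\mu$. We have $\E\gamma(R)^4<\infty$. Also $\kappa:=\E\gamma(R)>0$, because $\mu$ is not a point mass.

Take the following independent variables: $R_{ij}$ uniform on $(0,1/2)$, uniform signs $Y_{ij}$ and $v_j$, and $\theta$ uniform on $[\Theta,2\Theta]$. The matrix
\[
A^\circ_{ij}=n^{-1/2}\{\alpha(R_{ij})+Y_{ij}\gamma(R_{ij})\}
\]
is an i.i.d.\ ensemble with entry law $\mu$. By Theorem~\ref{thm:latala}, $\|\bA^\circ\|=O_\PP(1)$.

Call a measurable function $\psi:\{\pm1\}^N\times(0,1/2)^N\to[-1,1]$ \emph{admissible} if, for each value of its second argument, it is orthogonal under the uniform law on $\{\pm1\}^N$ to all polynomials of degree at most $2k$. Fix such a function. Given the variables above, let $u_1,\dots,u_n$ be independent signs with means $\psi(\bY_i,\bR_i)$, where $\bY_i$ and $\bR_i$ are the $i$-th rows. Then $(\bR,\bY,\bu,\bv)$ is independent of $\theta$.

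\begin{proposition}[Hidden spike]\label{prop:spike}
For every sequence of admissible functions $\psi$, there is, on an extension of this probability space, a $k$-wise independent ensemble $\bA$ with entry law $\mu$ such that
\begin{equation}\label{eq:spike}
\Bigl\|\bA-\bA^\circ-\frac{\kappa\theta}{n}\bu\bv^*\Bigr\|=O_\PP(n^{-1/12}).
\end{equation}
\end{proposition}

\subsection{The cycle correction}

Until the end of Section~\ref{sec:bias}, we condition on $(\bR,\theta)$. All estimates are uniform in these variables and in $\psi$.

Identify matrix positions with the edges of the complete bipartite graph on the rows and columns. Let $V(S)$ be the set of endpoints of an edge set $S$. Call $S$ \emph{even} if all its degrees are even. Let $\mathcal C$ be the family of simple cycles with at most $k$ edges, viewed as edge sets. With $\epsilon=\theta/\sqrt n$ and $\delta=n^{-1/3}$, define
\begin{equation}\label{eq:MX}
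M_e=-\sum_{\sC\in\mathcal C:\,e\in\sC}\frac{\epsilon^{|\sC|}}{|\sC|(1-\delta)^{|\sC|-1}}\,Y^{\sC\setminus\{e\}},
\qquad
\bX=(1-\delta)\bY+\bM+\epsilon\,\bu\bv^*.
\end{equation}
The spike contributes $\epsilon^{|\sC|}$ to the expected product of the entries around a cycle $\sC$. The matrix $\bM$ is chosen to cancel this contribution. The next lemma bounds the interactions between cycles that overlap.

\subsection{Counting overlapping cycles}

Fix an edge set $S$ with $|S|\le k$. Fix edges $e_1,\dots,e_r$, with repetitions allowed and $0\le r\le60k$. Put $V_0=V(S\cup\{e_1,\dots,e_r\})$. A \emph{cover} is a tuple $(\sC_1,\dots,\sC_r)\in\mathcal C^r$ such that $e_l\in\sC_l$ for each $l$ and the edges lying in an odd number of the $\sC_l$ are exactly those of $S$.

Let $\mathsf n(x)$ be the number of indices $l$ for which $\sC_l$ visits the vertex $x$. Every $x\in V_0$ has $\mathsf n(x)\ge1$. A visited vertex outside $V_0$ meets no edge of $S$, so it has $\mathsf n(x)\ge2$. The \emph{length} and \emph{excess} of a cover are
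\[
m=\sum_l|\sC_l|,\qquad
\Delta=\sum_{x\in V_0}(\mathsf n(x)-1)+\sum_{x\notin V_0,\ \mathsf n(x)>0}(\mathsf n(x)-2).
\]

\begin{lemma}[Weighted count of covers]\label{lem:covers}
In a cover of excess zero, the cycles are the connected components of $S$, each occurring once. For all large $n$, uniformly in $S$, the edges $e_l$, and $\Delta\ge0$,
\begin{equation}\label{eq:covers}
\sum_{\text{covers of excess }\Delta}(2\epsilon)^m\le n^{1/12-|V_0|/2-\Delta/3}.
\end{equation}
\end{lemma}

\begin{proof}
Call a visited vertex \emph{special} if it contributes a positive amount to $\Delta$, and \emph{ordinary} otherwise. Then
\begin{equation}\label{eq:special}
\sum_{x\text{ special}}\mathsf n(x)\le3\Delta.
\end{equation}
An ordinary vertex of $V_0$ lies on one cycle. Its two edges are covered once, so both belong to $S$. An ordinary vertex outside $V_0$ lies on two cycles. Each edge at this vertex is covered an even number of times, so both cycles use the same two edges. In either case, an ordinary vertex has degree two in the graph $\bigcup_l\sC_l$, which contains $S$.

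Suppose that $\sC_l$ has no special vertex. It passes through $V_0$, since it contains $e_l$. Following it from an endpoint of $e_l$, we find successively that all its edges lie in $S$ and all its vertices lie in $V_0$. Thus $\sC_l$ is a component of $S$ and meets no other cycle of the cover. This proves the first assertion. Such cycles have total length at most $k$, and by \eqref{eq:special} there are at most $3\Delta$ other cycles. Hence
\begin{equation}\label{eq:length}
m\le k(1+3\Delta).
\end{equation}
Since $m=\sum_x\mathsf n(x)$, exactly $(m-|V_0|-\Delta)/2$ vertices outside $V_0$ are visited.

We now encode the covers with given $m$ and $\Delta$. Traverse the cycles in order, starting $\sC_l$ with the edge $e_l$ directed from its row to its column. The traversal of $\sC_l$ ends on return to that row. A vertex is \emph{known} if it lies in $V_0$ or has been visited. An edge is \emph{known} if it lies in $S$ or has been traversed. Each step $x\to y$ after the first step of a cycle is of one of three kinds.
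\begin{enumerate}
\item The vertex $y$ is not known. It has at most $\max(n,N)$ possible values, and there are $(m-|V_0|-\Delta)/2$ such steps.
\item The vertex $y$ is known, and $x$ or $y$ is special. There are at most $m\le60k^2$ known vertices. By \eqref{eq:special}, there are at most $6\Delta$ such steps.
\item The vertex $y$ is known, and both $x$ and $y$ are ordinary. Then the edge $xy$ is known. Indeed, if $y\in V_0$, the edge lies in $S$. If $y\notin V_0$, then $y$ was visited by an earlier cycle, which traversed both edges at $y$. Since $x$ is ordinary, there are at most two known edges at $x$.
\end{enumerate}
Four symbols per step record the kind of step and, for the third kind, the choice of edge. The number of covers is therefore at most
\[
4^m(60k^2)^{6\Delta}\max(n,N)^{(m-|V_0|-\Delta)/2}.
\]
Multiply by $(2\epsilon)^m\le(4\Theta)^mn^{-m/2}$ and sum over the range \eqref{eq:length}. The left side of \eqref{eq:covers} is at most
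\[
2(C\Theta)^k\,n^{-|V_0|/2}\bigl\{(C\Theta)^{3k}(60k^2)^6n^{-1/2}\bigr\}^\Delta.
\]
By \eqref{eq:Theta}, $2(C\Theta)^k\le n^{1/12}$, and the expression in braces is $n^{-7/20+o(1)}\le n^{-1/3}$.
\end{proof}

\subsection{Cancellation of the low-order moments}\label{sec:bias}

\begin{lemma}[Size of the correction]\label{lem:Msize}
For every edge $e$, we have $\|M_e\|_{L^{60k}}\le n^{-2/3}$.
\end{lemma}

\begin{proof}
Put $r=60k$ and expand $\E M_e^r$. Since $r$ is even, the nonzero terms are indexed by the covers with $S=\emptyset$ and $e_1=\dots=e_r=e$. Each term is at most $(2\epsilon)^m$. Here $|V_0|=2$ and $\Delta\ge2(r-1)$. Lemma~\ref{lem:covers} gives $\E M_e^r\le2n^{1/12-1-2(r-1)/3}\le n^{-2r/3}$.
\end{proof}

\begin{lemma}[Total squared bias]\label{lem:bias}
We have $\sum_{1\le|S|\le k}(\E X^S)^2\le n^{-1/3+o(1)}$.
\end{lemma}

\begin{proof}
Fix $S$ with $1\le|S|\le k$. By \eqref{eq:MX},
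\begin{equation}\label{eq:expand}
\E X^S=\sum_{S=S_1\sqcup S_2\sqcup S_3}(1-\delta)^{|S_1|}\epsilon^{|S_3|}\,\E\Bigl[Y^{S_1}M^{S_2}\prod_{(i,j)\in S_3}u_iv_j\Bigr].
\end{equation}
If a column has odd degree in $S_3$, the term vanishes after averaging over $\bv$. Suppose that row $i$ has odd degree in $S_3$. Averaging over $\bu$ produces $\psi(\bY_i,\bR_i)$ times a function of the other rows. A cycle has at most two edges in row $i$, so $Y^{S_1}M^{S_2}$ has degree at most $|S_1|+2|S_2|\le2k$ in $\bY_i$. The term vanishes by admissibility. We may thus assume that $S_3$ is even, in which case $\prod_{S_3}u_iv_j=1$.

Put $S'=S_1\cup S_2$ and expand $M^{S_2}$, choosing a cycle $\sC_e\ni e$ for each $e\in S_2$. The resulting monomial is $Y^{S'}\prod_{e\in S_2}Y^{\sC_e}$. Its expectation is one if $(\sC_e)$ is a cover of $S'$, and zero otherwise. For such a cover, $S'$ is even and $V_0=V(S')$. In particular, $\E X^S=0$ unless $S$ is even.

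Let $S$ be even, and define
\[
\chi(S)=|S|-|V(S)|,\qquad\Delta'=|S_3|+|V(S')|-|V(S)|.
\]
Both are nonnegative, because an even edge set has at least as many edges as endpoints. Since $2\mathsf n(x)$ is at least the degree of $x$ in $S'$, the excess of the cover satisfies $\Delta\ge|S'|-|V(S')|$. Hence $\Delta+\Delta'\ge\chi(S)$.

Consider the terms with $\Delta=\Delta'=0$. They occur only if $\chi(S)=0$, so that $S$ is a union of vertex-disjoint cycles. By Lemma~\ref{lem:covers}, they are exactly the terms in which each component $\sC$ of $S$ either lies in $S_3$, or has one edge $e$ in $S_2$, has its other edges in $S_1$, and satisfies $\sC_e=\sC$. Their sum is
\[
\prod_{\sC}\Bigl(\epsilon^{|\sC|}-|\sC|\cdot\frac{\epsilon^{|\sC|}}{|\sC|(1-\delta)^{|\sC|-1}}\cdot(1-\delta)^{|\sC|-1}\Bigr)=0.
\]

All other terms have $\Delta+\Delta'\ge\max(1,\chi(S))$. There are at most $3^k$ partitions in \eqref{eq:expand}, and $\epsilon^{|S_3|}n^{-|V(S')|/2}\le\theta^kn^{-(|V(S)|+\Delta')/2}$. Lemma~\ref{lem:covers} and \eqref{eq:Theta} give
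\begin{equation}\label{eq:onebias}
|\E X^S|\le2(3\theta)^kn^{1/12-|V(S)|/2-\max(1,\chi(S))/3}\le n^{1/6-|V(S)|/2-\max(1,\chi(S))/3}.
\end{equation}

It remains to count the even sets with $j\le k$ edges and $\chi(S)=\chi$. Concatenating Euler circuits of the components gives a word of $j$ vertices, in which exactly $\chi$ positions repeat an earlier vertex. Mark these positions and the starts of the circuits, and then choose the vertices. This gives at most $4^kk^\chi(n+N)^{j-\chi}$ sets. Since $|V(S)|=j-\chi$, \eqref{eq:onebias} implies
\[
\sum_{1\le|S|\le k}(\E X^S)^2\le kC^k\sum_{\chi\ge0}k^\chi n^{1/3-2\max(1,\chi)/3}=n^{-1/3+o(1)}.\qedhere
\]
\end{proof}

\subsection{Rounding and exact independence}

\begin{proof}[Proof of Proposition~\ref{prop:spike}]
We first work conditionally on $(\bR,\theta)$. Let $\mathcal G$ be the event $\max_e|M_e|\le n^{-1/2}$. Lemma~\ref{lem:Msize} gives $\PP(\mathcal G^c)\le nNn^{-10k}\le n^{-8k}$. Since $\epsilon=n^{-1/2+o(1)}$, on $\mathcal G$ we have
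\begin{equation}\label{eq:Xrange}
1-2\delta\le|X_e|\le1\qquad\text{for all }e.
\end{equation}
Let $\widetilde\bX=\bX$ on $\mathcal G$, and $\widetilde\bX=\mathbf0$ otherwise. Given all the variables so far, let $\widetilde\Sigma_e$ be independent signs with means $\widetilde X_e$. Then $\E\widetilde\Sigma^S=\E\widetilde X^S$.

We have $\|X_e\|_{L^{2k}}\le1-\delta+n^{-2/3}+\epsilon\le1$. H\"older's inequality thus gives $|\E\widetilde X^S-\E X^S|\le n^{-4k}$ for $1\le|S|\le k$. There are at most $n^{3k}$ such sets. By Lemma~\ref{lem:bias} and Theorem~\ref{thm:OZ}, the conditional law of $\widetilde\bSig$ is within total variation distance $e^kn^{-1/6+o(1)}\le n^{-1/7}$ of a $k$-wise uniform law.

Fix a dense sequence in the set of $k$-wise uniform laws, and select its first member within distance $n^{-1/8}$ of this conditional law. The selection is measurable in $(\bR,\theta)$. Maximal coupling gives a sign matrix $\bSig$ with the selected conditional law and $\PP(\bSig\ne\widetilde\bSig)\le n^{-1/8}$. Define
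\[
A_{ij}=n^{-1/2}\{\alpha(R_{ij})+\Sigma_{ij}\gamma(R_{ij})\}.
\]
Given $(\bR,\theta)$, any $k$ entries of $\bSig$ are independent uniform signs. Hence any $k$ of the pairs $(R_e,\Sigma_e)$ have the same joint law as the pairs $(R_e,Y_e)$. So $\bA$ is $k$-wise independent with entry law $\mu$. For the finitely many $n$ not covered by our estimates, take $\bA=\bA^\circ$.

We now remove the conditioning and prove \eqref{eq:spike}. Put $\bGam=(\gamma(R_{ij}))$. On $\mathcal G\cap\{\bSig=\widetilde\bSig\}$,
\[
\sqrt n(\bA-\bA^\circ)-\kappa\epsilon\,\bu\bv^*
=\epsilon(\bu\bv^*)\odot(\bGam-\E\bGam)-\delta\,\bY\odot\bGam+\bM\odot\bGam+(\widetilde\bSig-\widetilde\bX)\odot\bGam.
\]
By Theorem~\ref{thm:latala}, $\|\bGam-\E\bGam\|$ and $\|\bY\odot\bGam\|$ are $O_\PP(\sqrt n)$. Changing the signs of rows and columns preserves the norm. The first two terms therefore have norm $O_\PP(\delta\sqrt n)$. Lemma~\ref{lem:Msize} gives $\E\|\bM\odot\bGam\|_F^2\le Cn^{2/3}$, so the third has norm $O_\PP(n^{1/3})$.

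For the last term, condition on $(\bR,\theta,\bY,\bu,\bv)$. Its entries are then independent and centered. By \eqref{eq:Xrange}, on $\mathcal G$ their second and fourth moments are at most $4\delta\Gamma_e^2$ and $16\delta\Gamma_e^4$. Every row and column of $\bGam$ has Euclidean norm at most $\|\bY\odot\bGam\|$, and $\sum_e\Gamma_e^4=O_\PP(n^2)$. Theorem~\ref{thm:latala} bounds the norm of this term by $O_\PP(\delta^{1/4}\sqrt n)$. Dividing by $\sqrt n$ proves \eqref{eq:spike}.
\end{proof}

\section{Independence Below the Threshold Is Insufficient}\label{sec:lower}

\subsection{Aligning the spike with the nonlinearity}

Let $g$ be bounded and Lipschitz, and let $\varsigma=\sum_jA^\circ_{1j}$ be the first row sum. Let $\mathcal P$ be the space of real integrable functions $p(\bY_1,\bR_1)$ that have degree at most $2k$ in $\bY_1$ for each value of $\bR_1$. Define
\[
\cE_n(g)=\inf_{p\in\mathcal P}\E|g(\varsigma)-p|.
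\]
By the Hahn--Banach theorem, there is a function $\psi$ with $|\psi|\le1$, $\E[\psi p]=0$ for all $p\in\mathcal P$, and $\E[\psi g(\varsigma)]=\cE_n(g)$. Take $p$ to be a monomial in $\bY_1$ times a bounded function of $\bR_1$. This shows that $\psi$ is admissible after modification on a null set. We use this $\psi$ in Proposition~\ref{prop:spike}. The variables $u_i\,g((\bA^\circ\one)_i)$ are then i.i.d.\ and bounded, so
\begin{equation}\label{eq:overlap}
\frac1n\bu^*g(\bA^\circ\one)=\cE_n(g)+O_\PP(n^{-1/2}).
\end{equation}

\begin{lemma}[Fourier lower bound]\label{lem:fourier}
Let $Z_n\sim\mathcal N(0,N/n)$ and $\widehat g_n(\omega)=\E[g(Z_n)e^{\ii\omega Z_n}]$. There are $C_1,c_1>0$, depending only on $\mu$ and $\rho$, such that
\[
\cE_n(g)\ge|\widehat g_n(\omega)|-Ce^{-c_1\omega^2}-C\omega n^{-1/2}\qquad\text{for }C_1\sqrt k\le\omega\le\log n.
\]
\end{lemma}

\begin{proof}
Let $p\in\mathcal P$. We may assume that $\E[\,|p|\mid\bR_1]\le2\|g\|_\infty$, since replacing $p$ by zero where this fails does not increase $\E|g(\varsigma)-p|$. We have
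\[
\E|g(\varsigma)-p|\ge|\E g(\varsigma)e^{\ii\omega\varsigma}|-|\E pe^{\ii\omega\varsigma}|.
\]
By Lemma~\ref{lem:classical}(c), the first term is at least $|\widehat g_n(\omega)|-C\omega n^{-1/2}$.

Put $\varphi_j=\omega\gamma(R_{1j})/\sqrt n$. Given $\bR_1$, the function $e^{\ii\omega\varsigma}$ is a constant of modulus one times $\prod_j(\cos\varphi_j+\ii Y_{1j}\sin\varphi_j)$. The squared $L^2$ norm of its part of degree at most $2k$ is therefore at most
\[
\sum_{S\subseteq\{1,\dots,N\}}2^{2k-|S|}\prod_{j\in S}\sin^2\varphi_j\prod_{j\notin S}\cos^2\varphi_j=4^k\prod_j\bigl(1-\tfrac12\sin^2\varphi_j\bigr).
\]
For $\omega\le\log n$,
\[
\E\sin^2\varphi_1\ge\frac{\omega^2}{4n}\E\bigl[\gamma(R)^2;\,\gamma(R)\le\sqrt n/\log n\bigr]\ge\frac{c\,\omega^2}{n}.
\]
The expected squared norm is thus at most $4^ke^{-4c_1\omega^2}$ for some $c_1>0$. Cauchy--Schwarz and Lemma~\ref{lem:classical}(a), applied conditionally on $\bR_1$, give
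\[
|\E pe^{\ii\omega\varsigma}|\le2\|g\|_\infty e^{2k}2^ke^{-2c_1\omega^2}.
\]
This is at most $2\|g\|_\infty e^{-c_1\omega^2}$ when $C_1$ is large enough.
\end{proof}

\subsection{Amplification}

The overlap \eqref{eq:overlap} tends to zero, so terms of lower order in $\theta$ could in principle cancel its effect. The randomness of $\theta$ excludes such a cancellation.

\begin{proposition}[Divergence of the test recursion]\label{prop:amplify}
Suppose that $g$ is bounded, that $g$ and $g'$ are Lipschitz, and that
\begin{equation}\label{eq:criterion}
\cE_n(g)\,\Theta^{2T+1}\to\infty.
\end{equation}
Then the test recursion satisfies \eqref{eq:escape} on the ensemble of Proposition~\ref{prop:spike}, with $\psi$ chosen as above.
\end{proposition}

\begin{proof}
In the notation of \eqref{eq:half}, the test recursion is
\[
\by^0=\one,\qquad\by^1=g(\bA\one),\qquad\by^{s+1}=\bA_s\by^s-\beta_s\by^{s-1}\quad(1\le s<\tau),
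\]
with $\by^\tau=\bh^{T+1}$. Here $\beta_1=\langle g'(\bA\one)\rangle$, and $\beta_s\in\{1,\rho_n^{-1}\}$ is deterministic for $s\ge2$. Define $\widehat\by^s$ by the same linear recursion, with
\[
\widehat\bA=\bA^\circ+\frac{\kappa\theta}n\bu\bv^*,\qquad\widehat\by^0=\one,\qquad\widehat\by^1=g(\bA^\circ\one),\qquad\widehat\beta_1=\langle g'(\bA^\circ\one)\rangle.
\]
By \eqref{eq:spike} and $\bv^*\one=O_\PP(\sqrt n)$, we have $\av{(\bA-\bA^\circ)\one}=O_\PP(n^{-1/12})$. The same bound holds for $\av{\by^1-\widehat\by^1}$ and $|\beta_1-\widehat\beta_1|$. Both $\|\bA\|$ and $\|\widehat\bA\|$ are $O_\PP(\Theta)$. Subtracting the recursions gives
\[
\av{\by^\tau-\widehat\by^\tau}=O_\PP(\Theta^\tau n^{-1/12})=o_\PP(1).
\]
It suffices to prove \eqref{eq:escape} for $\widehat\by^\tau$.

We first show that its norm diverges. Given $(\bA^\circ,\bu,\bv)$, the number $P(\theta)=N^{-1}\bv^*\widehat\by^\tau$ is a polynomial in $\theta$ of degree at most $2T+1$. The coefficient of $\theta^{2T+1}$ is
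\[
\kappa^{2T+1}\rho_n^{-T}\,n^{-1}\bu^*g(\bA^\circ\one).
\]
By \eqref{eq:criterion}, $\cE_n(g)\ge n^{-o(1)}$. So \eqref{eq:overlap} shows that this coefficient is at least $c\,\cE_n(g)$ with probability tending to one. The variable $\theta$ is conditionally uniform on $[\Theta,2\Theta]$. For any $\eta>0$, it is at distance at least $\eta\Theta$ from all complex roots of $P$ with conditional probability at least $1-2\tau\eta$. On these events,
\[
\av{\widehat\by^\tau}\ge|P(\theta)|\ge c\,\eta^{2T+1}\cE_n(g)\Theta^{2T+1}.
\]
Hence $\av{\widehat\by^\tau}\to\infty$ in probability.

We next show that the growth is spread over the coordinates. Put $a_s=\max_{j\le s}\av{\widehat\by^j}\ge1$. Let $\bv^s=\bv$ for even $s$ and $\bv^s=\bu$ for odd $s$. For $1\le s<\tau$,
\[
\widehat\by^{s+1}=\pi_{s+1}\bv^{s+1}+\br^{s+1},\qquad\pi_{s+1}=\frac{\kappa\theta}n(\bv^s)^*\widehat\by^s,\qquad\av{\br^{s+1}}\le K_0a_s,
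\]
where $1\le K_0=C(1+\|\bA^\circ\|)=O_\PP(1)$. Since $a_1\le C$ and $a_\tau\to\infty$ in probability,
\[
\Lambda:=\min\Bigl(\sqrt\Theta,\ \max_{1\le s<\tau}\frac{a_{s+1}}{a_s}\Bigr)\to\infty\quad\text{in probability}.
\]
Work on the event $\Lambda\ge4K_0$. Suppose that $a_{s+1}\ge\Lambda a_s$, as holds for at least one $s$. Then $\av{\widehat\by^{s+1}}=a_{s+1}$ and $\av{\br^{s+1}}\le a_{s+1}/4$. It follows that
\[
|\pi_{s+1}|\ge\tfrac34a_{s+1},\qquad|\langle\bv^{s+1}\odot\widehat\by^{s+1}\rangle|\ge\tfrac12a_{s+1}.
\]
If $s+1<\tau$, the second inequality gives $|\pi_{s+2}|\ge c\Theta a_{s+1}$. Since $K_0\le\sqrt\Theta$, we obtain $a_{s+2}\ge(c\Theta-\sqrt\Theta)a_{s+1}\ge\Lambda a_{s+1}$.

By induction, $a_\tau\ge\Lambda a_{\tau-1}$. Thus $|\pi_\tau|\ge3a_\tau/4$ and $\av{\br^\tau}\le K_0a_\tau/\Lambda$. Since $\bv$ is a sign vector, $|\widehat y^\tau_j|\le a_\tau/2$ implies $|r^\tau_j|\ge a_\tau/4$. The fraction of such coordinates is at most $16K_0^2/\Lambda^2=o_\PP(1)$.
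\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Independence of a given order implies independence of all lower orders. We may therefore take $k$ to be the integer part of the stated bound. Then $k\to\infty$ and $k=o(\log n)$, and it remains to verify \eqref{eq:criterion}. Let $\phi_n$ be the density of $Z_n$.

(a) Seven integrations by parts on $(0,\infty)$ give, uniformly in $n$,
\[
\widehat g_n(\omega)=\int_0^\infty x^5e^{-x^2}\phi_n(x)e^{\ii\omega x}\,dx=-120\,\phi_n(0)\,\omega^{-6}+O(\omega^{-7}).
\]
Lemma~\ref{lem:fourier} with $\omega=\sqrt{\log n}$ yields $\cE_n(g_\star)\ge c(\log n)^{-3}$. The bound on $k$ gives $\Theta^{2T+1}\ge(\log n)^{16/5}$. Hence \eqref{eq:criterion} holds.

(b) In the integral defining $\widehat g_n(\omega)$, move the contour to the line $\operatorname{Im}x=\pi$. This crosses one pole of $\tanh$, at $\ii\pi/2$, with residue one. Therefore
\[
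\widehat g_n(\omega)=2\pi\ii\,\phi_n(\ii\pi/2)\,e^{-\pi\omega/2}+O(e^{-\pi\omega}).
\]
Lemma~\ref{lem:fourier} with $\omega=C_1\sqrt k$ yields $\cE_n(\tanh)\ge e^{-2C_1\sqrt k}$. If $c_0^{3/2}\le1/(60C_1)$, then $\Theta^{2T+1}\ge e^{3C_1\sqrt k}$. Hence \eqref{eq:criterion} holds.
\end{proof}

\section{Universality Above the Threshold}\label{sec:upper}

Throughout this section, Assumptions~\ref{ass:matrix} and~\ref{ass:maps} hold, $k=k_n$, and $T$ is fixed. Let $L\ge1$ bound the Lipschitz constants of $F_0,\dots,F_{\tau-1}$ and their absolute values at the origin. The empirical coefficients and $\bar\beta$ lie in a fixed cube $\cB=[-\beta_{\max},\beta_{\max}]^\tau$, with $\beta_{\max}\ge1$. Put
\[
\ell=(\log n)^\eta,
\]
where $\eta\in(0,1/2]$ will be chosen to depend only on $T$. Every constant is at most $\ell$ for large $n$.

We will only know that $\|\bA\|\le\ell$. An error in the maps or coefficients can thus grow by a factor $\ell^\tau$. We approximate the maps to a higher accuracy than $\ell^{-\tau}$. No such rate is available for the empirical coefficients, since $\partial_1F_s$ is only continuous. We therefore compare $\bA$ with $\bG$ simultaneously for all $\beta\in\cB$.

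\subsection{The operator norm}

\begin{lemma}[Norm bound]\label{lem:norm}
If $4\le k\le\log n$, then $\|\bA\|=O_\PP(n^{1/(k-1)})$.
\end{lemma}

\begin{proof}
Write $\bA=\bA'+\bA''$, where $\bA''$ keeps the entries of absolute value greater than $n^{-1/16}$. Each entry of $\bA''$ is nonzero with probability at most $\nu n^{-7/4}$. By pairwise independence, the probability that some row or column has two nonzero entries is $O(n^{-1/2})$. Off this event,
\[
\|\bA''\|\le\max_{i,j}|A_{ij}|\le\Bigl(\sum_{i,j}A_{ij}^4\Bigr)^{1/4}=O_\PP(1).
\]
Also $|\E A'_{ij}|=|\E A''_{ij}|\le\nu n^{-29/16}$, so $\|\E\bA'\|_F\to0$.

Let $\bD$ have mutually independent entries with the marginal laws of $\bA'-\E\bA'$. Let $q\in\{k-1,k\}$ be even. Theorem~\ref{thm:latala} and Lemma~\ref{lem:classical}(b) give $\E\|\bD\|^q\le C^q$. Each monomial of $\tr[(\bD\bD^*)^{q/2}]$ involves at most $k$ entries. Hence
\[
\E\|\bA'-\E\bA'\|^q\le\E\tr[(\bD\bD^*)^{q/2}]\le nC^q,
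\]
and Markov's inequality completes the proof.
\end{proof}

\subsection{Tree polynomials}

Let $\bar\bA$ be obtained from $\bA$ by setting to zero the entries of absolute value greater than $\ell$. Since $\max|A_{ij}|=O_\PP(1)$, we have $\bar\bA=\bA$ with probability tending to one.

A \emph{marked tree} $\mathsf t$ is a finite tree whose vertices are properly colored as row and column vertices, with a measurable function $\varphi_x:\R\to[-1,1]$ at each vertex $x$. A \emph{labeling} $\iota$ assigns a row index to each row vertex and a column index to each column vertex. Let $\zeta_{\iota(x)}$ be the corresponding coordinate of $\bw$ or $\bx_0$. Following \cite{WZF}, define
\[
\val_{\mathsf t}(\bC)=\frac1n\sum_\iota\prod_x\varphi_x(\zeta_{\iota(x)})\prod_{xy\text{ an edge},\ x\text{ a row vertex}}C_{\iota(x)\iota(y)}.
\]

\begin{lemma}[Tree values of growing degree]\label{lem:trees}
Let $1\le m\le\min(k/2,\log n)$. For every marked tree with at most $m$ edges and for $\bC\in\{\bar\bA,\bG\}$,
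\[
\E\bigl(\val_{\mathsf t}(\bC)-\E\val_{\mathsf t}(\bG)\bigr)^2\le(m\ell)^{Cm}n^{-1/2}.
\]
\end{lemma}

\begin{proof}
The fourth-moment bound gives $|\E\bar A_{ab}|\le\nu n^{-2}$ and $|\E\bar A_{ab}^2-n^{-1}|\le\nu n^{-2}$. It also gives $\E|\bar A_{ab}|^j\le\nu\ell^{j-3}n^{-3/2}$ for $j\ge3$. Thus, for both matrices,
\begin{equation}\label{eq:entrymom}
|n\,\E C_{ab}^j-\mathbb I\{j=2\}|\le(2m\ell)^jn^{-1/2}\qquad(1\le j\le2m).
\end{equation}

For $r\in\{1,2\}$, expand $\E\val_{\mathsf t}(\bC)^r$ over labelings of $r$ disjoint copies of $\mathsf t$. Group the labelings by the partition that identifies vertices of the same color and label. There are at most $(2m+2)^{2m+2}$ partitions. Fix one. Suppose that its quotient graph has $\mathsf v$ vertices, of which $\mathsf v'$ are column vertices, and $\mathsf e$ distinct edges with multiplicities $j_1,\dots,j_{\mathsf e}$. The quotient has at most $r$ components, so $\mathsf v\le\mathsf e+r$. The number of labelings is $n^{\mathsf v}\rho_n^{-\mathsf v'}(1+O(m^2/n))$.

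The side data contribute a factor $\Phi\in[-1,1]$, which is a product over the blocks and does not depend on the labeling. Since $\mathsf e\le2m\le k$, the matrix expectation factorizes over the distinct edges. By \eqref{eq:entrymom}, it equals
\[
n^{-\mathsf e}\bigl(\mathbb I\{j_1=\dots=j_{\mathsf e}=2\}+O((4m\ell)^{2m}n^{-1/2})\bigr).
\]
Up to an error $(m\ell)^{Cm}n^{-1/2}$, the partition therefore contributes $\Phi\rho_n^{-\mathsf v'}$ if $\mathsf v=\mathsf e+r$ and all multiplicities are two, and zero otherwise.

Let $\Upsilon$ be the sum of these main terms for $r=1$. It is the same for both matrices, and $|\Upsilon|\le(m\ell)^{Cm}$. For $r=2$, the condition $\mathsf v=\mathsf e+2$ says that the two copies share no block and that each has a tree as its quotient. The main terms then sum to $\Upsilon^2$. Expanding the square proves the lemma.
\end{proof}

\subsection{Moments of polynomial iterates for the Gaussian matrix}

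By a \emph{polynomial map} we mean a function $p(x,\zeta)$ that is a polynomial in $x$ whose coefficients are bounded measurable functions of $\zeta$. Given polynomial maps $p_s$, let $\widetilde\bz^s,\widetilde\by^s$ be the iterates of \eqref{eq:half} with $p_s$ in place of $F_s$. For $\bC=\bG$ and deterministic $\beta$, the coordinates of each iterate are identically distributed. The next bound does not depend on the degrees of the maps.

\begin{lemma}[Propagation of moments]\label{lem:gaussmom}
Let $\bC=\bG$, $\beta\in\cB$, $s<\tau$, and $K\ge\ell$. Let $r$ be even with $2\le r\le\log n$. Suppose that, for all $j\le s$, the variables $\widetilde y^j_1$ and $\partial_1p_j(\widetilde z^j_1,\zeta^j_1)$ have $L^{6\tau r}$ norm at most $K$. Then
\[
\|\widetilde z^{s+1}_1\|_{L^r}\le K^{\tau+3}\sqrt r
\]
for all $n$ beyond a threshold that does not depend on the maps, $\beta$, $K$, or $r$.
\end{lemma}

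\begin{proof}
We omit the tildes and take $s$ even. For odd $s$, exchange rows and columns. Write $\partial_{ab}$ for the derivative in $G_{ab}$. As in the first-order expansion of \cite[Lemma~4.5]{DK26}, differentiating \eqref{eq:half} gives
\begin{equation}\label{eq:deriv}
\partial_{ab}\by^s=\sum_{j\text{ even}}y^j_b\,\bP^j\be_a+\sum_{j\text{ odd}}y^j_a\,\bP^j\be_b,
\end{equation}
where $0\le j<s$ and $\be_a,\be_b$ are coordinate vectors. The matrix $\bP^j$ propagates a perturbation of $\bz^{j+1}$ to $\by^s$, and it does not depend on $(a,b)$. It is a sum of at most $2^\tau$ products. Each product has between $1$ and $\tau$ factors $\diag(\partial_1p_i(\bz^i,\bzeta^i))$ with $i\le s$, and fewer than $\tau$ factors $\bG$, $\bG^*$, or $-\beta_i$.

We claim that, for $\bQ\in\{\bP^j,(\bP^j)^*,\bG\bP^j\}$, the Euclidean norm of every row of $\bQ$ has $L^{3r}$ norm at most $CK^\tau$. Put $q=3r$, and let $\|\cdot\|_{S_q}$ be the Schatten norm. The row norms are identically distributed, and the sum of their $q$-th powers is at most $\|\bQ\|_{S_q}^q$. So it suffices to bound $(n^{-1}\E\|\boldsymbol\Pi\|_{S_q}^q)^{1/q}$ for a single product $\boldsymbol\Pi$, with diagonal factors $\bD_1,\dots,\bD_i$. H\"older's inequality for Schatten norms gives
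\[
\frac1n\|\boldsymbol\Pi\|_{S_q}^q\le(\beta_{\max}+\|\bG\|)^{\tau q}\prod_{l\le i}\Bigl(\frac1n\tr|\bD_l|^{iq}\Bigr)^{1/i}.
\]
Since $2iq\le6\tau r$, we have $\E(n^{-1}\tr|\bD_l|^{iq})^2\le CK^{2iq}$. By H\"older's inequality and Lemma~\ref{lem:classical}(b), the expectation of the right side is at most $(CK^\tau)^q$. This proves the claim.

Put $\Xi=(\bG\by^s)_a=\sum_bG_{ab}y^s_b$. Gaussian integration by parts gives
\[
\E\Xi^r=\E[I_1\Xi^{r-1}]+(r-1)\E[I_2\Xi^{r-2}],\qquad I_1=\frac1n\sum_b\partial_{ab}y^s_b,\quad I_2=\frac1n\sum_by^s_b\,\partial_{ab}\Xi.
\]
By \eqref{eq:deriv},
\begin{align*}
I_1&=\sum_{j\text{ even}}\frac{((\bP^j)^*\by^j)_a}n+\sum_{j\text{ odd}}\frac{\tr\bP^j}n\,y^j_a,\\
I_2&=\frac{\|\by^s\|_2^2}n+\sum_{j\text{ even}}(\bG\bP^j)_{aa}\frac{(\by^s)^*\by^j}n+\sum_{j\text{ odd}}\frac{(\bG\bP^j\by^s)_a}n\,y^j_a.
\end{align*}
Up to a constant, each summand is bounded by a product of at most three factors. At most one is a row norm from the claim, or an average of such norms. At most two have the form $\av{\by^j}$ or $|y^j_a|$ with $j\le s$, and these have $L^{3r}$ norm at most $K$. Hence $\|I_1\|_{L^r}+\|I_2\|_{L^r}\le K':=CK^{\tau+2}$.

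H\"older's inequality now gives $\|\Xi\|_{L^r}^2\le K'\|\Xi\|_{L^r}+rK'$, so $\|\Xi\|_{L^r}\le2K'\sqrt r$. Finally, $z^{s+1}_a=\Xi-\beta_sy^{s-1}_a$, and the constants are absorbed by one more factor $K\ge\ell$.
\end{proof}

\subsection{Polynomial approximation with a polynomial error bound}

\begin{lemma}[Approximation of one map]\label{lem:approx}
Let $F:\R^2\to\R$ be $L$-Lipschitz with $|F(0,0)|\le L$. Let $V\ge1$ and $0<\varepsilon<1$, and let $q\ge2$ be even. Put $d=2\lceil qV^2/\varepsilon^2\rceil$. There are a polynomial map $p$ and a polynomial $\mathsf E$, of degrees at most $d$ and with coefficients at most $CL\,3^dV^2/\varepsilon$ in absolute value, such that
\begin{equation}\label{eq:majorant}
|F(x,\zeta)-p(x,\zeta)|\le\mathsf E(x)+L\varepsilon\zeta^2\qquad\text{for all }x,\zeta\in\R.
\end{equation}
Moreover, let $(Z,\zeta)$ be any random pair with $\|Z\|_{L^r}\le V\sqrt r$ for all even $r\le qd$. Then
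\begin{equation}\label{eq:approxmom}
\|\mathsf E(Z)\|_{L^2}\le CL\varepsilon,\qquad\|p(Z,\zeta)\|_{L^q}+\|\partial_1p(Z,\zeta)\|_{L^q}\le CLV^2/\varepsilon.
\end{equation}
The constants $C$ are absolute.
\end{lemma}

\begin{proof}
Put $\Lambda=V^2/\varepsilon$ and $\Omega=8V\sqrt{qd}$. Let $\bar F$ be $F$ with both arguments clipped to $[-\Lambda,\Lambda]$. Then $|\bar F|\le3L\Lambda$ and $|F-\bar F|\le L(x^2+\zeta^2)/\Lambda$.

The function $t\mapsto\bar F(\Omega\cos t,\zeta)$ is even and $L\Omega$-Lipschitz. Its convolution with $J_d$ has the form $p(\Omega\cos t,\zeta)$, for a polynomial map $p$ of degree at most $d$. Convolution preserves the supremum and Lipschitz bounds. Since $\Omega/d\le8\varepsilon$, we obtain
\[
|p|\le3L\Lambda,\qquad|\partial_1p|\le2L,\qquad|p-\bar F|\le CL\varepsilon\qquad\text{for }|x|\le\Omega/2.
\]
Put $\chi(x)=(4x/\Omega)^d$. It is nonnegative, and it is at least one for $|x|\ge\Omega/2$. Lemma~\ref{lem:classical}(d) gives the coefficient bound and, for all real $x$,
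\[
|p|+|\partial_1p|\le5L\Lambda(1+\chi(x)),\qquad|p-\bar F|\le CL\varepsilon+6L\Lambda\chi(x).
\]
So \eqref{eq:majorant} holds with $\mathsf E(x)=CL(\varepsilon+x^2/\Lambda+\Lambda\chi(x))$. The moment hypothesis gives $\|Z^2/\Lambda\|_{L^2}\le4\varepsilon$ and
\[
\|\chi(Z)\|_{L^q}=(4\|Z\|_{L^{qd}}/\Omega)^d\le2^{-d}\le1/d\le\varepsilon/\Lambda.
\]
These inequalities imply \eqref{eq:approxmom}.
\end{proof}

The bounds in \eqref{eq:approxmom} do not involve $q$. This allows us to choose the scales forward in time and then the moment orders backward in time.

\subsection{Comparison uniformly in the coefficients}

For $s\le\tau$, let $\mathsf P_s(\bC,\beta)$ be the empirical joint law of the coordinates of $\bzeta^s$ and of the iterates $\bz^j(\bC,\beta)$ with $j\le s$ and $j\equiv s\pmod2$.

\begin{proposition}[Uniform trajectory comparison]\label{prop:uniform}
There is a constant $C_T$, depending only on $T$, such that the following holds if $k_n\ge C_T\cL_n$ for all large $n$. For every $s\le\tau$ and every fixed frequency vector $\omega$,
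\begin{align}
\sup_{\beta\in\cB}\bigl|\av{\bz^s(\bA,\beta)}-\av{\bz^s(\bG,\beta)}\bigr|&\toP0,\label{eq:cmpnorm}\\
\sup_{\beta\in\cB}\Bigl|\int e^{\ii\omega\cdot x}\,d\mathsf P_s(\bA,\beta)(x)-\int e^{\ii\omega\cdot x}\,d\mathsf P_s(\bG,\beta)(x)\Bigr|&\toP0.\label{eq:cmpchar}
\end{align}
\end{proposition}

\begin{proof}
Call a quantity \emph{tame} if it is at most $\ell^a$ for large $n$, with an exponent $a$ that depends only on $T$. In particular, $a$ does not depend on $\eta$.

\emph{Step 1: parameters.} Put $\varepsilon=\ell^{-\tau-1}$. Define increasing scales by
\[
V_0=\ell,\qquad K_s=\ell V_s^2/\varepsilon,\qquad V_{s+1}=K_s^{\tau+3}.
\]
Then put $r_\tau=2\lceil\ell V_\tau^2\rceil$ and, for $s=\tau-1,\dots,0$,
\[
q_s=6\tau r_{s+1},\qquad d_s=2\lceil q_sV_s^2/\varepsilon^2\rceil,\qquad r_s=q_sd_s.
\]
All these numbers are tame, and $q_s$ and $r_s$ decrease with $s$. Let $p_s$ and $\mathsf E_s$ be given by Lemma~\ref{lem:approx} for $(F_s,V_s,\varepsilon,q_s)$. They do not depend on $\beta$. Let $\widetilde\bz^s(\bC,\beta)$ be the corresponding polynomial iterates.

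Write $\omega=((\omega_j)_j,\omega')$, where $\omega'$ is the frequency of the side variable, and put $\boldsymbol\Xi=\sum_j\omega_j\widetilde\bz^j$. We will use the statistics
\begin{equation}\label{eq:stats}
\langle\mathsf E_s(\widetilde\bz^s)^2\rangle\ \ (s<\tau),\qquad\langle(\widetilde\bz^s)^2\rangle,\qquad\frac{\langle\boldsymbol\Xi^{r_\tau}\rangle}{r_\tau!},\qquad\Bigl\langle e^{\ii\omega'\bzeta^s}\odot\sum_{l<r_\tau}\frac{(\ii\boldsymbol\Xi)^l}{l!}\Bigr\rangle,
\end{equation}
with the last one split into real and imaginary parts.

\emph{Step 2: transfer of these statistics.} A rooted marked tree defines a vector, by fixing the label of the root and summing over all other labels. An entrywise product glues trees at their roots. Multiplication by $\bC$ or $\bC^*$ adds a new root. A bounded function of the side data, divided by its supremum, is absorbed into the mark at the root. So every polynomial iterate is a linear combination of these vectors, with coefficients that are polynomials in $\beta$.

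Suppose that the expansions obtained so far have at most $m$ edges per tree. Suppose also that, in each of them, the suprema over $\cB$ of the absolute coefficients sum to at most $\mathsf M\ge1$. A linear step replaces $(m,\mathsf M)$ by at most $(m+1,(1+\beta_{\max})\mathsf M)$. A polynomial of degree $d$ in at most $\tau$ iterates, with coefficients bounded by $b\ge1$, replaces it by at most $(dm,(d+1)^\tau b\,\mathsf M^d)$. Here every $d$ and $\log b$ is tame, and there are at most $2\tau+1$ operations. Each statistic $\Psi$ in \eqref{eq:stats} is therefore a linear combination of tree values for which $m$ and $\log\mathsf M$ are tame.

Choose $\eta=\eta(T)$ so small that all the tame quantities above are at most $\sqrt{\log n}$. Put $C_T=2/\eta$. We may take $k=\lceil C_T\cL_n\rceil$. Then $2m\le k$ and $\mathsf M(m\ell)^{Cm}=n^{o(1)}$. Lemma~\ref{lem:trees} and the triangle inequality give
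\begin{equation}\label{eq:transfer}
\E\sup_{\beta\in\cB}|\Psi(\bC,\beta)-\E\Psi(\bG,\beta)|\le n^{-1/4+o(1)},\qquad\bC\in\{\bar\bA,\bG\}.
\end{equation}
Also $n^{1/(k-1)}=(\log n)^{\eta/2+o(1)}=o(\ell)$. By Lemma~\ref{lem:norm}, with probability tending to one we have $\|\bA\|\le\ell$, $\|\bG\|\le\ell$, and $\bar\bA=\bA$.

\emph{Step 3: Gaussian expectations.} We claim that, for all $\beta\in\cB$ and $s\le\tau$,
\begin{equation}\label{eq:subg}
\|\widetilde z^s_1(\bG,\beta)\|_{L^r}\le V_s\sqrt r\qquad\text{for all even }r\le r_s.
\end{equation}
This holds for $s=0$, since $\widetilde\bz^0=\mathbf0$. Suppose that it holds up to time $s<\tau$. For $j\le s$, \eqref{eq:approxmom} bounds the $L^{q_j}$ norms of $\widetilde y^j_1$ and $\partial_1p_j(\widetilde z^j_1,\zeta^j_1)$ by $K_j\le K_s$. Moreover $q_j\ge q_s=6\tau r_{s+1}$. Lemma~\ref{lem:gaussmom} with $K=K_s$ gives \eqref{eq:subg} at time $s+1$.

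By \eqref{eq:subg} and \eqref{eq:approxmom}, for $\bC=\bG$ and uniformly in $\beta$,
\begin{equation}\label{eq:small}
\E\langle\mathsf E_s(\widetilde\bz^s)^2\rangle\le C\varepsilon^2,\qquad
\frac{\E\langle\boldsymbol\Xi^{r_\tau}\rangle}{r_\tau!}\le\Bigl(\frac{CV_\tau}{\sqrt{r_\tau}}\Bigr)^{r_\tau}\le\Bigl(\frac C{\sqrt\ell}\Bigr)^{r_\tau}\to0.
\end{equation}

\emph{Step 4: return to the Lipschitz maps.} The following statements hold with probability tending to one, for both $\bC\in\{\bA,\bG\}$ and all $\beta\in\cB$. By \eqref{eq:transfer} and \eqref{eq:small}, $\av{\mathsf E_s(\widetilde\bz^s)}\le C\varepsilon$. By the law of large numbers, $\langle(\bzeta^s)^4\rangle\le C$. So \eqref{eq:majorant} and \eqref{eq:half} give
\begin{align*}
\av{\by^s-\widetilde\by^s}&\le L\av{\bz^s-\widetilde\bz^s}+C\varepsilon,\\
\av{\bz^{s+1}-\widetilde\bz^{s+1}}&\le C\ell\av{\by^s-\widetilde\by^s}+\beta_{\max}\av{\by^{s-1}-\widetilde\by^{s-1}}.
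\end{align*}
Iteration yields $\max_{s\le\tau}\av{\bz^s-\widetilde\bz^s}\le C\ell^\tau\varepsilon=C/\ell$.

It therefore suffices to prove \eqref{eq:cmpnorm} and \eqref{eq:cmpchar} for the polynomial iterates. The first follows from \eqref{eq:transfer} for the second statistic in \eqref{eq:stats}. By Taylor's formula, the empirical characteristic function differs from the fourth statistic by at most the third. The third tends to zero in probability, uniformly in $\beta$, by \eqref{eq:transfer} and \eqref{eq:small}. Applying \eqref{eq:transfer} to the fourth proves \eqref{eq:cmpchar}.
\end{proof}

\section{Proof of the Main Theorem}\label{sec:assembly}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $C_T$ from Proposition~\ref{prop:uniform}. Let $\beta^{\mathrm{emp}}\in\cB$ be the vector of empirical coefficients in \eqref{eq:amp}. The true iterates are then $\bz^s(\bA,\beta^{\mathrm{emp}})$. Let $\mathsf P_s$ be the state evolution law that corresponds to $\mathsf P_s(\cdot,\cdot)$.

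We argue by induction on $s\le\tau$. Assume that $\beta^{\mathrm{emp}}_j\to\bar\beta_j$ in probability for all $j<s$. The iterates up to time $s$ depend only on these coefficients. The maps are Lipschitz, and $\|\bG\|$, $\av{\bx_0}$, and $\av{\bw}$ are $O_\PP(1)$. Subtracting the two recursions driven by $\bG$ gives
\[
\max_{j\le s}\av{\bz^j(\bG,\beta^{\mathrm{emp}})-\bz^j(\bG,\bar\beta)}\toP0.
\]
Proposition~\ref{prop:uniform} is uniform in $\beta$, so it applies at the random point $\beta^{\mathrm{emp}}$. Together with Theorem~\ref{thm:BM}, it shows that the second moment and each value of the characteristic function of $\mathsf P_s(\bA,\beta^{\mathrm{emp}})$ converge in probability to those of $\mathsf P_s$.

By Fourier inversion and dominated convergence, integrals of smooth compactly supported functions also converge in probability. Take a countable dense family of such functions. Every subsequence then has a further subsequence along which, almost surely, $\mathsf P_s(\bA,\beta^{\mathrm{emp}})$ converges to $\mathsf P_s$ weakly and in second moment. Hence the integral of every continuous function of at most quadratic growth converges in probability.

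For $s<\tau$, apply this to the bounded continuous function $\partial_1F_s$. It gives $\beta^{\mathrm{emp}}_s\to\bar\beta_s$ in probability, which continues the induction. The cases $s=\tau$ and $s=\tau-1$ give \eqref{eq:SEh} and \eqref{eq:SEb}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:upper} shows that (a) implies (b). The test recursion with $g=g_\star$ satisfies Assumption~\ref{ass:maps}, so (b) implies (c).

Suppose that (a) fails. Then, for some $T$, we have $k_n\le k_n':=\lfloor(2T+1)\cL_n/64\rfloor$ for infinitely many $n$. For these $n$, use the ensemble given by Theorem~\ref{thm:lower}(a) for the sequence $(k_n')$. For all other $n$, use i.i.d.\ entries. The resulting ensemble is $k_n$-wise independent with entry law $\mu$. By \eqref{eq:escape}, $\langle\exp(-(\bh^{T+1})^2)\rangle$ tends to zero in probability along a subsequence. Its state evolution value $\E\exp(-(H^{T+1})^2)$ is positive. Hence (c) fails.
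\end{proof}

\section{Scope}\label{sec:scope}

\subsection{The comparison ensembles}

The next two examples separate state evolution from the two properties through which it is usually proved.

\begin{example}[Gaussian tree values without state evolution]\label{ex:trees}
Suppose only that Assumption~\ref{ass:matrix} holds with $k_n\to\infty$. Lemma~\ref{lem:trees} shows that every fixed tree value differs from its Gaussian expectation by $o_\PP(1)$. The same follows for every fixed polynomial statistic of \eqref{eq:half} with fixed polynomial maps, uniformly over bounded coefficient vectors. This applies to the ensembles built in the proof of Theorem~\ref{thm:lower}. On those of part (b) with $T=0$, however, most coordinates of $\bA^*\tanh(\bA\one)$ diverge. Thus the limits of tree values alone do not determine the behavior of a Lipschitz iteration, even for a bounded analytic nonlinearity and a bounded test function. An additional hypothesis, such as the norm bound in \cite{WZF}, is needed.
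\end{example}

\begin{example}[State evolution with a diverging spike]\label{ex:norm}
Let $k_n/\cL_n\to\infty$ and $k_n=o(\log n)$. Proposition~\ref{prop:spike} gives $k_n$-wise independent ensembles with $\|\bA\|\ge c\,n^{1/(20k_n)}\to\infty$ with probability tending to one. The directions of the spike are sign vectors, and $\mu$ may be the Rademacher law, so that there are no large entries to truncate. The stability estimates of \cite{DK26} and the reduction of \cite{WZF}, which need tight or bounded norms, give no conclusion here. By Theorem~\ref{thm:main}, state evolution nevertheless holds at every horizon.
\end{example}

\subsection{Extensions and Outlook}

\begin{remark}[Independent entries]
Mutually independent entries satisfy the independence requirement of Assumption~\ref{ass:matrix} for every $k_n$. Theorem~\ref{thm:upper} therefore contains the convergence in probability of \cite[Theorem~2.11]{DK26}. By Theorem~\ref{thm:main}, that conclusion extends to all $k_n$-wise independent ensembles satisfying the other hypotheses of \cite{DK26} if and only if $k_n/\cL_n\to\infty$. We make no claim about almost-sure convergence.
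\end{remark}

\begin{remark}[Dependence on the horizon]
At horizon $T$, the threshold lies between $(2T+1)\cL_n/64$ and $C_T\cL_n$. The constant $C_T$ from Proposition~\ref{prop:uniform} grows rapidly with $T$. We do not determine the optimal constant.
\end{remark}

\begin{remark}[Particular algorithms]
Theorem~\ref{thm:main} identifies the threshold for the whole class of recursions in Assumption~\ref{ass:maps}, and for the test recursion with $g_\star$. A different recursion may need less independence. For $g=\tanh$, our bounds leave a gap between the orders $(\log n)^{2/3}$ and $\cL_n$. The counterexample matrix is adapted to the nonlinearity $g$ and to the initial vector $\one$. We do not determine the threshold for initial vectors with independent random signs.
\end{remark}

\end{document}
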